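# On the smallest semidefinite least squares residual of an unsatisfiable formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anjos and Vieira measure the unsatisfiability of a formula in conjunctive normal form by means of a semidefinite least squares problem. We ask how close to zero its optimal value can be for an unsatisfiable formula on $n$ variables, and we answer this exactly for all sufficiently large $n$. The minimum is attained by the formula asserting that fewer than $\ell$, and also at least $\ell$, variables are true, where $\ell=\lfloor (n+1)/5\rfloor$. Up to complementing variables, every minimizer consists of this formula and clauses that it subsumes. For large $n$ we also find the exact minimum residual in each fixed $p$-norm with $1<p\le\infty$. These results follow from an exact extremal theorem for irredundant families of subcubes of unrestricted dimensions. Finally, for fixed $k\ge3$ we show that the largest minimal unsatisfiable $k$-CNF formula on $n$ variables has $\binom nk-\Theta(n^{k-1+1/(k-1)})$ clauses. This determines the smallest least squares value of an unsatisfiable $k$-CNF formula up to a constant factor in the second-order term.

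## 1 Introduction

An instance of the satisfiability (SAT) problem has a yes or no answer, but an optimization model of the instance can also tell us by how much it fails to be satisfiable. This quantity matters whenever the model is used as a test, because it fixes the accuracy at which the two answers can be told apart.

Semidefinite programming (SDP) provides an exact model of SAT through the construction of Lasserre [8]. In this model each clause of a formula $F$ in conjunctive normal form (CNF) becomes one linear equation. Anjos and Vieira [2] studied the semidefinite least squares (SLS) problem of minimizing the sum of the squared residuals of these equations, and they used the optimal residuals to give each clause a weight. Two of their results are our starting point. First, if $F$ is unsatisfiable and has $n$ variables, then some residual is at least $2^{-n}$ [2, proof of Theorem 2.1]. Second, if $F$ is minimal unsatisfiable (MU), then its clauses share a common weight [2, Theorem 5.2].

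These results suggest a question that does not appear to have been considered: *which unsatisfiable formula on $n$ variables comes closest to passing the SLS test?* Equivalently, how small can the common weight of an MU formula be?

We show that, for all sufficiently large $n$, the smallest optimal value of the SLS problem is exactly

$$\left[\binom n\ell 4^{-\ell}+\binom n{\ell-1}4^{-(n-\ell+1)}\right]^{-1},\qquad \ell=\left\lfloor\frac{n+1}5\right\rfloor, \tag{1}$$

and we describe all the formulas that attain it. Likewise, for all sufficiently large $n$, the best possible replacement for the bound $2^{-n}$ is exactly

$$\left[\binom n\ell 2^{-\ell}+\binom n{\ell-1}2^{-(n-\ell+1)}\right]^{-1},\qquad \ell=\left\lfloor\frac{n+1}3\right\rfloor. \tag{2}$$

These numbers are asymptotic to $\frac25\sqrt{2\pi n}\,(4/5)^n$ and $\frac23\sqrt{\pi n}\,(2/3)^n$, respectively.

The question leads to extremal set theory. The falsifying assignments of a clause form a subcube, and the subcubes of an MU formula are irredundant, meaning that none lies in the union of the others. Meshulam [11] proved that an irredundant family of subcubes of codimension $\ell$ has at most $2^n\binom n\ell/\sum_{i\ge\ell}\binom ni$ members. Ellis [5] derived this from the inequality of Bollobás [3] by an argument that also applies to mixed codimensions. That argument is enough to give the asymptotic values above, but it does not give the exact values or the extremal formulas, for two reasons.

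- Meshulam's bound yields the exact maximum $\binom n\ell$, as conjectured by Aharoni and Holzman, only up to $\ell\approx0.11n$ (see [5]). At $\ell\approx n/5$ or $\ell\approx n/3$ it exceeds $\binom n\ell$ by exponentially many clauses.
- Exact bounds for the individual lengths would not suffice. All lengths compete in our problem, and the extremal formula uses two of them, one greater than $n/2$.

Our main tool is an additional nonnegative term in the Meshulam–Ellis inequality. When this term is small, it forces a rigid structure on the formula. We then use the term a second time to show that every departure from that structure is a strict loss. This plan follows the stability method of Simonovits [13].

The same term applies to $k$-CNF formulas, whose clauses have at most $k$ literals. Here the question amounts to finding the largest number of clauses in an MU formula. An MU formula always has more clauses than occurring variables [1], and formulas near this lower bound have been studied extensively [7]. At the other extreme, Lee [9] answered a question of Rosenfeld by constructing MU $k$-CNF formulas with $\Omega(n^k)$ clauses for $k\ge3$. For each fixed $k\ge 3$ we prove that the maximum is

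$$\binom nk-\Theta\big(n^{k-1+1/(k-1)}\big).$$

The paper is organized as follows. Section 1.1 recalls the residuals of the SDP model. Section 2 reduces our question to a problem about clause lengths, and Section 3 proves the strengthened inequality. Section 4 contains the exact results (Theorems 4.1 and 4.2, and Corollary 4.1). Section 5 treats $k$-CNF formulas (Theorem 5.1), and Section 6 lists some open questions.

### 1.1 The Residuals of the Exact SDP Formulation

Let $V=\{1,\dots,n\}$. A formula on $n$ variables is a set of nonempty clauses

$$C_j=\bigvee_{i\in B_j}x_i\vee\bigvee_{i\in\bar B_j}\bar x_i,\qquad B_j,\bar B_j\subseteq V,\quad B_j\cap\bar B_j=\emptyset .$$

Not every variable has to occur. We put $I_j=B_j\cup\bar B_j$ and call $\ell_j=|I_j|$ the length of $C_j$. We write 1 for TRUE and 0 for FALSE, and identify an assignment with its set of ones. The assignments falsifying $C_j$ form the set

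$$T_j=\{x\subseteq V:\ \bar B_j\subseteq x,\ x\cap B_j=\emptyset\}.$$

We abbreviate $U\cup\{u\}$ and $U\setminus\{v\}$ to $U+u$ and $U-v$, and write $\triangle$ for symmetric difference.

We need only one fact about the SDP model [2, equations (6) and (13)]. Its matrices are the convex combinations of $2^n$ rank-one matrices, one for each assignment. If the coefficients form the probability distribution $\alpha$, then the equation of clause $C_j$ has residual

$$r_j(\alpha)=2^{\ell_j}\alpha(T_j).$$

**Definition 1.1.** For $1<p\le\infty$, let $\rho_p(F)=\min_\alpha\|r(\alpha)\|_p$.

Thus $\rho_2(F)^2$ is the optimal value of the SLS problem, and the weights of [2] are $2^{\ell_j}r_j$ at its optimum. The number $\rho_\infty(F)$ is the largest $\epsilon$ such that every matrix of the model violates some clause equation by at least $\epsilon$.

We also use Hoeffding's inequality [6]. Let $X$ count the successes in at most $n$ independent trials, or in a sample of at most $n$ items drawn without replacement. Then for $\xi\ge0$, each of the events $X\ge \mathbb EX+\xi$ and $X\le\mathbb EX-\xi$ has probability at most $e^{-2\xi^2/n}$.

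## 2 Minimal Unsatisfiability and Threshold Formulas

**Definition 2.1.** A *witness* for $C_j\in F$ is an assignment that falsifies $C_j$ and no other clause of $F$. The formula is *irredundant* if every clause has a witness. In that case we fix one witness $a_j$ for each $C_j$.

A formula is MU precisely when it is unsatisfiable and irredundant. Every unsatisfiable formula has a minimal unsatisfiable subformula (MUS). For $\theta>0$ define

$$\Phi_\theta(F)=\sum_{C_j\in F}\theta^{\ell_j}.$$

**Lemma 2.1.** *Let $1<p\le\infty$, $1/p+1/q=1$ and $\theta=2^{-q}$. If $G$ is an MUS of $F$, then $\rho_p(F)\ge\Phi_\theta(G)^{-1/q}$. Equality holds when $F=G$.*

*Proof.* Every assignment falsifies a clause of $G$. By Hölder's inequality, every distribution $\alpha$ therefore satisfies

$$1\le\sum_{C_j\in G}\alpha(T_j)=\sum_{C_j\in G}2^{-\ell_j}r_j(\alpha)\le\Phi_\theta(G)^{1/q}\,\|r(\alpha)\|_p. \tag{3}$$

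If $F=G$, give $a_j$ probability $\theta^{\ell_j}/\Phi_\theta(G)$. Then $r_j=2^{(1-q)\ell_j}/\Phi_\theta(G)$, and hence $\|r\|_p=\Phi_\theta(G)^{-1/q}$. □

In particular, for an MU formula $G$, both the SLS value and the common weight equal $1/\Phi_{1/4}(G)$. Our task is thus to maximize $\Phi_\theta$ over MU formulas, for $0<\theta\le1/2$.

**Definition 2.2.** For $1\le\ell\le n$, let

$$G_{n,\ell}=\bigwedge_{|J|=\ell}\ \bigvee_{i\in J}\bar x_i\ \ \wedge\bigwedge_{|J|=n-\ell+1}\ \bigvee_{i\in J}x_i ,$$

where $J$ ranges over subsets of $V$. A *threshold formula* is obtained from some $G_{n,\ell}$ by complementing a set of variables.

An assignment of size $s\ge\ell$ falsifies $\binom s\ell$ clauses of $G_{n,\ell}$, and one of size $s<\ell$ falsifies $\binom{n-s}{n-\ell+1}$ clauses. Hence $G_{n,\ell}$ is MU. Each clause has a unique witness, and the witnesses are the sets of sizes $\ell$ and $\ell-1$. We have

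$$\Phi_\theta(G_{n,\ell})=M_\ell+\Psi_\ell,\qquad\text{where}\quad M_s=\binom ns\theta^s,\quad \Psi_\ell=\binom n{\ell-1}\theta^{n-\ell+1}.$$

**Example 2.1.** The formula $G_{9,2}$ has 36 clauses of length 2 and 9 clauses of length 8. Its SLS value is $(36\cdot4^{-2}+9\cdot4^{-8})^{-1}\approx0.444$. In contrast, the MU formula consisting of all 512 clauses of length 9 has SLS value 512.

## 3 An Inequality for Irredundant Formulas

Let $F$ be irredundant. A partial assignment $y$ with domain $U\subseteq V$ *falsifies* $C_j$ if $I_j\subseteq U$ and $y$ makes every literal of $C_j$ false. It is *exact* if $y=a_j|_U$ for some $j$ with $I_j\subseteq U$. The definition of a witness gives the following property.

> **(W)** The restriction $a_j|_U$ falsifies no clause other than $C_j$. It falsifies no clause at all if $I_j\not\subseteq U$.

Consequently an exact partial assignment determines its index $j$. Moreover, a partial assignment that falsifies $C_i$ and disagrees with $a_i$ somewhere is not exact.

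We use a random ordering, as in Lubell's proof of Sperner's theorem [10]. Let $\sigma$ be a uniformly random ordering of $V$, and let $b\in\{0,1\}^n$ be a random word independent of $\sigma$. We will use several distributions for $b$. At step $t$, give variable $\sigma(t)$ the value $b_t$. Let $x$ be the resulting assignment, and put $U_t=\{\sigma(1),\dots,\sigma(t)\}$. Let $\tau$ be the first $t$, if there is one, such that $x|_{U_t}$ falsifies a clause.

**Definition 3.1.** Let $H_j$ be the event that $x|_{U_t}=a_j|_{U_t}$ for the first $t$ with $I_j\subseteq U_t$.

**Definition 3.2.** A *defect* is a triple $(U,y,v)$, with $v\in U$ and $y$ a partial assignment on $U$, such that $y$ falsifies a clause, $y$ is not exact, and $y|_{U-v}$ falsifies no clause. Put $t=|U|$. The defect *occurs* if $U_t=U$, $\sigma(t)=v$ and $x|_U=y$. Its *mass* is

$$\frac1{t\binom nt2^t}.$$

We write $D(F)$ for the total mass of all defects.

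The mass of a defect is its probability of occurring whenever $b_1,\dots,b_t$ are independent fair bits. Under the same assumption, (W) gives

$$\Pr(H_j,\ \tau=t)=\binom{t-1}{\ell_j-1}2^{-t}\Big/\binom n{\ell_j}. \tag{4}$$

The numerator is the probability that the $\ell_j$th head in a sequence of fair tosses appears at toss $t$. Put $\lambda_s=2^{-n}\sum_{i\ge s}\binom ni$.

**Lemma 3.1.** *For every distribution of $b$, the events $H_j$ and the occurrences of the defects are pairwise disjoint. Furthermore,*

$$\sum_{C_j\in F}\frac{\lambda_{\ell_j}}{\binom n{\ell_j}}+D(F)\le1. \tag{5}$$

*Proof.* On $H_j$, property (W) shows that $x|_{U_\tau}$ is exact and falsifies only $C_j$. If a defect occurs, then that defect is $(U_\tau,x|_{U_\tau},\sigma(\tau))$, and $x|_{U_\tau}$ is not exact. This proves disjointness. To obtain (5), take $b$ uniform and sum (4) over $t\le n$. □

Without the term $D(F)$, inequality (5) is the bound of Meshulam and Ellis for mixed lengths.

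**Example 3.1.** The formula consisting of all clauses $\bigvee_{i\in J}\bar x_i$ with $|J|=\ell$ has no defects, and (5) is an equality. For the single clause $\bar x_1\vee\bar x_2$ on three variables, with witness $110$, the triple $(\{1,2,3\},111,2)$ is a defect.

## 4 The Formulas with the Smallest Residual

We now prove the exact results. Throughout this section, $\theta\in(0,1/2]$ is fixed and $n$ is sufficiently large in terms of $\theta$. Implicit constants depend only on $\theta$. Put

$$\beta=\frac{\theta}{1+\theta}\le\frac13,\qquad M=\max_sM_s.$$

The numbers $M_s/(1+\theta)^n$ form the binomial distribution with mean $\beta n$. Hence $(1+\theta)^n\le(n+1)M$. By Hoeffding's inequality and $2\sqrt\theta<1+\theta$,

$$M_s\le(n+1)\,e^{-2(s-\beta n)^2/n}M,\qquad 2^n\theta^{n/2}\le e^{-\Omega(n)}M. \tag{6}$$

### 4.1 Structure of Nearly Extremal Formulas

Let $F$ be irredundant. The *centre* of $C_j$ is $z_j=a_j\triangle I_j$. Since $\bar B_j=I_j\setminus z_j$, a clause is determined by $I_j$ and $z_j|_{I_j}$. In $G_{n,\ell}$, all the negative clauses have centre $\emptyset$.

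The first lemma says that, in the absence of defects, we can exchange one variable of a clause for another without changing the centre locally.

**Lemma 4.1.** *Let $C_i\in F$, $u\notin I_i$, $U\supseteq I_i+u$ and $y=(a_i\triangle\{u\})|_U$. Suppose that none of the triples*

$$(U,y,v),\qquad(U-v,\,y|_{U-v},\,u),\qquad(U-c,\,y|_{U-c},\,v), \tag{7}$$

*with $v\in I_i$ and $c\in U\setminus(I_i+u)$, is a defect. Then for every $v\in I_i$ there is a clause $C_j$ with $I_j=I_i-v+u$ and $z_j|_U=z_i|_U$.*

*Proof.* Every restriction of $y$ to a superset of $I_i+u$ falsifies $C_i$ and is not exact. Fix $v\in I_i$.

Since the first triple is not a defect, $y|_{U-v}$ falsifies a clause. By (W), $y|_{U-v-u}=a_i|_{U-v-u}$ falsifies none. Since the second triple is not a defect, $y|_{U-v}$ is exact. Write it as $a_j|_{U-v}$, where $j=j(v)$ and $I_j\subseteq U-v$. Then $j\ne i$, so $a_j\notin T_i$. It follows that $a_j$ differs from $y$ at $v$, and so

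$$a_{j(v)}|_U=(a_i\triangle\{u,v\})|_U. \tag{8}$$

On $U$, the assignments $a_i$ and $a_j$ differ exactly at $u$ and $v$. Since $a_i\notin T_j$ and $v\notin I_j$, we have $u\in I_j$. Similarly, for $v'\in I_i-v$, the assignments $a_{j(v')}$ and $a_j$ differ on $U$ exactly at $v$ and $v'$. Thus $j(v')\neq j$, and $a_{j(v')}\notin T_j$ gives $v'\in I_j$. We conclude that $I_j\supseteq I_i-v+u$.

If $I_j$ had a further element $c$, then $y|_{U-c-v}=a_j|_{U-c-v}$ would falsify no clause, and the third triple would be a defect. Hence $I_j=I_i-v+u$. Now (8) gives $z_j|_U=z_i|_U$. □

For a given length $\ell$ and each $z\subseteq V$, define

$$\mathcal A_z=\{I_j:\ \ell_j=\ell,\ z_j=z\},\qquad d_z=|\mathcal A_z|\Big/\binom n\ell .$$

Let $D^+$ be the total mass of the defects $(U,y,v)$ for which $|U|\le2\ell+1$ and $y$ has at least $\ell$ ones.

**Lemma 4.2.** *If $1\le\ell<n/2$, then*

$$\sum_zd_z(1-d_z)\le n^9D(F)\qquad\text{and}\qquad d_\emptyset(1-d_\emptyset)\le n^9D^+ .$$

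*Proof.* Call a clause $C_i$ of length $\ell$ a *boundary clause* if $I_i-v+u\notin\mathcal A_{z_i}$ for some $v\in I_i$ and $u\notin I_i$. Fix one such pair $u,v$ for each boundary clause.

We first count boundary clauses by a standard path argument. Choose independent uniform $\ell$-sets $J_0$ and $J_\ell$. Join them by a sequence $J_0,J_1,\dots,J_\ell$, in which each step exchanges a random element outside $J_\ell$ for a random missing element of $J_\ell$, and which stays at $J_\ell$ once it is reached. By symmetry, each $J_s$ is uniform. With probability $d_z(1-d_z)$ the sequence starts inside $\mathcal A_z$ and ends outside it. In that case one of $J_0,\dots,J_{\ell-1}$ is the index set of a boundary clause with centre $z$. Therefore the number of boundary clauses with centre $z$ is at least

$$\frac1n\,d_z(1-d_z)\binom n\ell . \tag{9}$$

Next let $C_i$ be a boundary clause, put $t=2\ell+1$, and consider the $t$-sets $U\supseteq I_i+u$. Call $U$ *good* if (7) contains no defect. For good $U$, Lemma 4.1 supplies a clause $C_j$ with $I_j=I_i-v+u$ and $z_j|_U=z_i|_U$. This is the same clause for all good $U$, because $I_j$ and $z_j|_{I_j}$ are prescribed. By the choice of $u$ and $v$, we have $z_j\ne z_i$. Hence all good sets avoid one fixed variable, and so at least a fraction $1/n$ of the sets $U$ are not good. Their number is at least

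$$\frac1n\binom{n-\ell-1}{\ell}=\frac{\ell+1}{n(n-\ell)}\cdot\frac{\binom nt\binom t\ell}{\binom n\ell}\ \ge\ \frac{\binom nt2^t}{2n^3\binom n\ell},$$

where we used $\binom t\ell\ge2^t/(t+1)$.

For each such pair $(i,U)$, select a defect from (7). Its domain has size $t$ or $t-1$, so its mass is at least $1/\big(n^2\binom nt2^t\big)$. The pair $(i,U)$ is determined by $U$, $y$ and $u$, because these determine the exact partial assignment $a_i|_U$. Given the defect, there are at most $2n$ choices for $(U,y)$ and at most $n$ choices for $u$. Thus each defect is selected at most $2n^2$ times.

It follows that any $N$ boundary clauses yield defects of total mass at least $N/\big(4n^7\binom n\ell\big)$. Together with (9), this proves the first inequality.

For the second, use only the boundary clauses with centre $\emptyset$. For these, $a_i=I_i$, so the ones of $y$ are $I_i+u$. Each partial assignment in (7) then has at least $\ell$ ones. □

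**Lemma 4.3.** *Let $F$ be irredundant with $\Phi_\theta(F)\ge M$. Then there are a length $\ell$ and a centre $z$ such that*

$$M_\ell\ge(1-e^{-\Omega(n)})M,\qquad|\ell-\beta n|\le n^{3/5},\qquad M_{\ell-1}\ge M_{\ell-2},\qquad d_z\ge\tfrac12. \tag{10}$$

*Proof.* Let $m_s$ be the number of clauses of length $s$, and put

$$\kappa_s=\frac{m_s\lambda_s}{\binom ns},\qquad\phi_s=\frac{M_s}{\lambda_sM},\qquad\eta=2e^{-n/50}.$$

The hypothesis and (5) give $\sum_s\kappa_s\phi_s\ge1$ and $\sum_s\kappa_s+D(F)\le1$.

If $s\le2n/5$, then $\lambda_s\ge1-e^{-n/50}$, so $\phi_s\le1+\eta$. If $2n/5<s\le n/2$, then $\lambda_s\ge1/2$. If $s>n/2$, then $\lambda_s\ge2^{-n}\binom ns$, so $\phi_s\le2^n\theta^{n/2}/M$. In the last two cases, (6) gives $\phi_s\le1/2$. Consequently $\sum_s\kappa_s\ge1/(1+\eta)$, and

$$D(F)+\sum_s\kappa_s(1+\eta-\phi_s)\le\eta,$$

where every term on the left is nonnegative.

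Choose $\ell$ with $\kappa_\ell\ge1/(2n)$. Then $\phi_\ell\ge1-2n\eta$. This forces $\ell\le2n/5$ and $M_\ell\ge(1-3n\eta)M$, which is the first assertion. The second follows from (6).

For the third, note that $M_s/M_{s-1}=\theta(n-s+1)/s$. Hence

$$\frac{M_\ell}{M_{\ell-1}}\le\Big(1-\frac1n\Big)\frac{M_{\ell-1}}{M_{\ell-2}}.$$

Thus $M_{\ell-1}<M_{\ell-2}$ would imply $M_\ell<(1-1/n)M$, a contradiction.

Finally, $\sum_zd_z\ge\kappa_\ell\ge1/(2n)$ and $D(F)\le\eta$. Lemma 4.2 gives $1-\max_zd_z\le2n^{10}\eta\le1/2$. □

### 4.2 Technical Lemmas

Let $F$, $\ell$ and $z$ be as in Lemma 4.3. Complement the variables in $z$, so that $z=\emptyset$. Call a clause *main* if it has length $\ell$ and centre $\emptyset$, and *exceptional* otherwise. The main clauses are $\bigvee_{i\in J}\bar x_i$ for $J\in\mathcal A_\emptyset$, and the witness of such a clause is $J$. Put

$$\mu=1-d_\emptyset\le\tfrac12 .$$

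The main clauses contribute $(1-\mu)M_\ell$ to $\Phi_\theta(F)$. We must show that exceptional clauses cannot make up the loss $\mu M_\ell$. Since $\mu$ may be extremely small, the error terms have to be proportional to $\mu$.

**Lemma 4.4.** *Let $E$ be the event $|x|\ge\ell$. For every distribution of $b$,*

$$\sum_{C_j\text{ exceptional}}\Pr(H_j\cap E)+\Pr(E\text{ holds and a defect occurs})\le\mu .$$

*Proof.* On $E$, let $J$ consist of the first $\ell$ variables that receive the value 1. Given $b$, this set is uniform. If $J\in\mathcal A_\emptyset$, then the event $H_i$ of the corresponding main clause holds. By Lemma 3.1, the events in the statement are therefore disjoint subsets of $E\cap\{J\notin\mathcal A_\emptyset\}$, which has probability at most $\mu$. □

Part (ii) of the next lemma adapts the computation in [5, Theorem 7].

**Lemma 4.5.**

*(i) For each $s\ge\ell$, at most $\mu\binom ns$ exceptional clauses have $|a_j|=s$.*

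*(ii) Let $0\le h\le n-\ell$, and put $f_j=n-h-|a_j|$ and $\nu_j=|\bar B_j|$. Then*

$$\sum_j R_j\le\mu\binom nh,\qquad\text{where}\quad R_j=\binom{f_j+\nu_j+h-\ell_j}{f_j}\Big/\binom{f_j+\nu_j}{f_j},$$

*and the sum is over the exceptional clauses with $f_j\ge0$ and $|B_j|\le h$.*

*Proof.* (i) The witnesses are distinct, and the witness of an exceptional clause contains no member of $\mathcal A_\emptyset$. A random $\ell$-subset of a random $s$-set is uniform. Hence at most a fraction $\mu$ of the $s$-sets contain no member of $\mathcal A_\emptyset$.

(ii) Take the fixed word $b=0^h1^{n-h}$, so that $E$ always holds. The witness $a_j$ has $h+f_j$ zeros, and these include $B_j$. With probability

$$\binom{h+f_j-|B_j|}{f_j}\Big/\binom nh,$$

the set $U_h$ consists of zeros of $a_j$ and contains $B_j$. Given this, with probability $1/\binom{f_j+\nu_j}{f_j}$ all of $\bar B_j$ precedes the other $f_j$ zeros. In that case $H_j$ holds. Since $|B_j|=\ell_j-\nu_j$, we obtain $\Pr(H_j)\ge R_j/\binom nh$. Now apply Lemma 4.4. □

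Put $g=\lfloor n/100\rfloor$. We divide the exceptional clauses into three sets:

- $F_1$ contains those with $|\ell_j-\ell|\le n^{2/3}$ and $|a_j|\ge\ell-g$;
- $F_2$ contains those with $|B_j|>n-\ell$;
- $F_3$ contains the rest.

The clauses of $F_1$ are the closest competitors of the main clauses, and it is here that we use defects for the second time.

**Lemma 4.6.** $\Phi_\theta(F_1)\le\big(1-\frac1{3n^9}\big)\mu M$.

*Proof.* Let the first $2\ell+g$ letters of $b$ be independent fair bits, and let the remaining letters be 1. Fix $C_j\in F_1$. By (4) and Hoeffding's inequality,

$$\Pr(H_j,\ 2\ell-g<\tau\le2\ell+g)\ge(1-e^{-\Omega(n)})\Big/\binom n{\ell_j}.$$

Condition on $H_j$ and on a value of $\tau$ in this range. The last $n-2\ell-g\ge0.3n$ variables then form a uniformly random subset of $V\setminus I_j$ of that size. Let $X$ be the number of zeros of $a_j$ among them. The assignment $x$ agrees with $a_j$ up to step $\tau$, and fewer than $2g$ fair bits follow. Therefore

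$$|x|\ge|a_j|-2g+X.$$

If $|a_j|\ge\ell+2g$, then $E$ holds. Otherwise $a_j$ has at least $n-|a_j|-\ell_j\ge0.3n$ zeros outside $I_j$, so $\mathbb EX\ge0.09n$. Then $X\ge3g$ with probability $1-e^{-\Omega(n)}$, and this again implies $E$. In both cases,

$$\Pr(H_j\cap E)\ge(1-e^{-\Omega(n)})\Big/\binom n{\ell_j}.$$

Each defect counted in $D^+$ involves only fair bits, so it occurs with probability equal to its mass. Its occurrence implies $E$. Lemmas 4.4 and 4.2 now give

$$(1-e^{-\Omega(n)})\sum_{C_j\in F_1}\binom n{\ell_j}^{-1}\le\mu-D^+\le\mu\Big(1-\frac1{2n^9}\Big).$$

The result follows because $\theta^{\ell_j}\le M/\binom n{\ell_j}$. □

**Lemma 4.7.** *We have $\Phi_\theta(F_2)\le\Psi_\ell$. Equality holds only if $F_2$ is the set of all clauses $\bigvee_{i\in J}x_i$ with $|J|=n-\ell+1$.*

*Proof.* Put $K=\ell-1$. Every assignment falsifying a clause of $F_2$ has size at most $K$, and every clause of $F_2$ has length at least $n-K$. Those of length exactly $n-K$ have no negated variables, and each is falsified by all subsets of a $K$-set.

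Suppose there are $\gamma\binom nK$ clauses of this last kind. For each $s\le K$, a random $s$-subset of a random $K$-set is uniform, so at least a fraction $\gamma$ of the $s$-sets falsify one of them. The other clauses of $F_2$ have distinct witnesses among the remaining sets, and have length at least $n-K+1$. Hence

$$\Phi_\theta(F_2)\le\theta^{n-K}\left[\gamma\binom nK+(1-\gamma)\,\theta\sum_{s\le K}\binom ns\right].$$

By (10), $M_K\ge M_{K-1}$. This implies $\binom n{s-1}\le\theta\binom ns$ for $1\le s\le K$. Since $\theta\le1/2$,

$$\theta\sum_{s\le K}\binom ns<\frac\theta{1-\theta}\binom nK\le\binom nK.$$

This proves the bound. Equality requires $\gamma=1$, and then no witness is left for any other clause of $F_2$. □

**Lemma 4.8.** $\Phi_\theta(F_3)\le e^{-\Omega(n^{1/3})}\mu M$.

*Proof.* Every clause of $F_3$ falls into one of four cases.

*Case 1: $|\ell_j-\ell|\le n^{2/3}$ and $|a_j|<\ell-g$.* Apply Lemma 4.5(ii) with $h=n-\ell$. Then $f_j>g$, $h-\ell_j\ge0.3n$ and $f_j+\nu_j\le\ell$. Therefore

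$$R_j=\prod_{s=1}^{f_j}\Big(1+\frac{h-\ell_j}{\nu_j+s}\Big)\ge1.3^{g}.$$

These clauses contribute at most $1.3^{-g}\mu\binom n\ell\theta^{\ell-n^{2/3}}\le e^{-\Omega(n)}\mu M$.

*Case 2: $\ell_j=s$, where $s\le n-\ell$ and $|s-\ell|>n^{2/3}$.* Apply Lemma 4.5(ii) with $h=s$, so that $R_j=1$. At most $\mu\binom ns$ exceptional clauses of length $s$ have $|a_j|\le n-s$. By Lemma 4.5(i), at most $\mu\sum_{i<s}\binom ni$ have $|a_j|>n-s$. Length $s$ thus contributes at most

$$\mu\theta^s\sum_{i\le s}\binom ni .$$

This is at most $\mu(n+1)M_s$ if $s\le n/2$, and at most $\mu2^n\theta^{n/2}$ otherwise. Since $|s-\beta n|\ge n^{2/3}/2$, the estimates (6) bound the sum over $s$ by $e^{-\Omega(n^{1/3})}\mu M$.

*Case 3: $\ell_j>n-\ell$ and $|a_j|\ge\ell$.* By Lemma 4.5(i) and (6), these clauses contribute at most $\mu2^n\theta^{n/2}\le e^{-\Omega(n)}\mu M$.

*Case 4: $\ell_j>n-\ell$, $|a_j|<\ell$ and $|B_j|\le n-\ell$.* Apply Lemma 4.5(ii) with $h=n-\ell$, and write $\ell_j=h+s$. Then $1\le s\le\nu_j$ and $f_j+\nu_j\le\ell$, so

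$$R_j=\binom{\nu_j}s\Big/\binom{f_j+\nu_j}s\ \ge\ \binom\ell s^{-1}\ \ge\ \frac{\theta^s}{(1+\theta)^\ell}.$$

These clauses therefore contribute at most

$$\mu\binom n\ell\theta^{n-\ell}(1+\theta)^\ell=\mu M_\ell\,\theta^{n-3\ell}(\theta+\theta^2)^\ell .$$

We have $n-3\ell\ge-3n^{3/5}$, $\theta+\theta^2\le3/4$ and $\ell=\Omega(n)$. Hence this quantity is also at most $e^{-\Omega(n)}\mu M$. □

### 4.3 The Exact Minimum and the Extremal Formulas

Define

$$\Gamma_\theta(n)=\max_{1\le\ell\le n}\left[\binom n\ell\theta^\ell+\binom n{\ell-1}\theta^{n-\ell+1}\right].$$

The first result solves the combinatorial problem, with no restriction on the clause lengths.

**Theorem 4.1.** *For every $\theta\in(0,1/2]$ there is an $n_0$ such that the following holds for $n\ge n_0$. Every irredundant formula $F$ on $n$ variables satisfies*

$$\Phi_\theta(F)\le\Gamma_\theta(n).$$

*The bound is attained, and only threshold formulas attain it.*

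*Proof.* The bound is attained by some $G_{n,\ell}$. Since $\Gamma_\theta(n)>M$, we may assume that $\Phi_\theta(F)\ge M$ and use the setting of Section 4.2. Lemmas 4.6–4.8 give

$$\Phi_\theta(F)\le(1-\mu)M_\ell+\Big(1-\frac1{4n^9}\Big)\mu M+\Psi_\ell .$$

By the first assertion of (10), it follows that

$$\Phi_\theta(F)\le M_\ell+\Psi_\ell-\frac{\mu M}{5n^9}\le\Gamma_\theta(n).$$

If equality holds, then $\mu=0$. In that case all $\binom n\ell$ main clauses are present, and $F_1$ and $F_3$ are empty by Lemmas 4.6 and 4.8. The equality case of Lemma 4.7 now gives $F=G_{n,\ell}$. □

The second result translates this into residuals.

**Theorem 4.2.** *Fix $1<p\le\infty$, and let $1/p+1/q=1$ and $\theta=2^{-q}$. For all sufficiently large $n$,*

$$\min\{\rho_p(F):\ F\text{ is an unsatisfiable formula on }n\text{ variables}\}=\Gamma_\theta(n)^{-1/q}.$$

*Every MUS of a minimizer is a threshold formula.*

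*If $p<\infty$, then $F$ is a minimizer if and only if, after complementing variables, it contains some $G_{n,\ell}$ with $\Phi_\theta(G_{n,\ell})=\Gamma_\theta(n)$, and every other clause $C_j$ satisfies $|\bar B_j|>\ell$ or $|B_j|>n-\ell+1$.*

*Proof.* The first two assertions follow from Lemma 2.1 and Theorem 4.1, because threshold formulas are MU.

Let $p<\infty$ and let $F$ be a minimizer. After complementing variables, it has an MUS $G=G_{n,\ell}$ with $\Phi_\theta(G)=\Gamma_\theta(n)$. An optimal $\alpha$ gives equality throughout (3). Hence $\alpha$ is supported on witnesses for $G$, every clause of $G$ has positive residual, and every other clause has residual zero. Since the witnesses for $G$ are unique, the support of $\alpha$ consists of all sets of sizes $\ell-1$ and $\ell$.

The members of $T_j$ have all sizes from $|\bar B_j|$ to $n-|B_j|$. Thus $T_j$ avoids this support if and only if $|\bar B_j|>\ell$ or $|B_j|>n-\ell+1$. This proves necessity. It also proves sufficiency, since such clauses have residual zero under the distribution used for $G$ in Lemma 2.1. □

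**Corollary 4.1.** *For all sufficiently large $n$, the smallest SLS value of an unsatisfiable formula on $n$ variables is (1). This is also the smallest common weight of an MU formula on $n$ variables. The smallest value of $\rho_\infty$ on such unsatisfiable formulas is (2). In each case, up to complementing variables, the only MU minimizer is $G_{n,\ell}$ with the indicated $\ell$.*

*Proof.* Here $\theta$ is $1/4$ or $1/2$. The proof of Theorem 4.1 shows that, up to complementing variables, every extremal formula is a $G_{n,\ell}$ with $\ell$ satisfying (10).

The ratios $M_s/M_{s-1}=\theta(n-s+1)/s$ decrease with $s$, and each is a quotient of positive integers not exceeding $4n$. Thus $M_\ell<M$ would imply $M\ge(1+\frac1{4n})M_\ell$, contrary to (10). So $\ell$ maximizes $M_s$. The maximizers are $\lfloor\beta(n+1)\rfloor$ and, when $\beta(n+1)$ is an integer, the preceding integer. In the latter case the larger maximizer has the strictly larger value of $\Psi_\ell$. □

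The asymptotic forms stated in the Introduction follow from $\Psi_\ell=o(M)$ and Stirling's formula, which gives $M\sim(1+\theta)^n/\sqrt{2\pi n\beta(1-\beta)}$.

## 5 Application to Formulas of Bounded Clause Length

The extremal formulas of Section 4 have long clauses. We now fix $k\ge3$ and consider $k$-CNF formulas. Implicit constants in this section depend only on $k$.

An irredundant formula can have $\binom nk$ clauses of length $k$, as in Example 3.1. We show that unsatisfiability forces a definite loss. The next lemma uses the critical clause idea of Paturi, Pudlák and Zane [12].

**Lemma 5.1.** *Let $F$ be an MU $k$-CNF formula, and let $S$ be any clause of length $k-1$. Let $W$ be the set of variables $v$ outside $S$ for which $S\vee x_v$ or $S\vee\bar x_v$ belongs to $F$. Then*

$$|W|\le k\,\big(2(n-|W|)+1\big)^{k-1}.$$

*In particular, $n-|W|=\Omega(n^{1/(k-1)})$.*

*Proof.* After complementing variables, we may assume that $C_v=S\vee\bar x_v$ belongs to $F$ for every $v\in W$. Its witness $a_v$ falsifies $S$ and satisfies each $C_{v'}$ with $v'\ne v$. Hence $a_v\cap W=\{v\}$.

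Since $F$ is unsatisfiable, $a_v-v$ falsifies some clause $C'_v$, necessarily different from $C_v$. As $a_v$ satisfies $C'_v$, this clause contains $x_v$. Since $a_v-v$ vanishes on $W$, every literal of $C'_v$ on $W$ is unnegated. Let $S_v$ be the part of $C'_v$ outside $W$, which may be empty. It has at most $k-1$ literals, and $a_v$ falsifies it.

Suppose that $S_{v'}=S_v$. The clause $C'_v$ differs from $C_{v'}$, because the latter has a negated literal on $W$. So $a_{v'}$ satisfies $C'_v$, although it falsifies $S_v$. As $a_{v'}\cap W=\{v'\}$, the literal $x_{v'}$ must occur in $C'_v$.

Thus the map $v\mapsto S_v$ takes each value at most $k$ times. It has at most $(2(n-|W|)+1)^{k-1}$ possible values, which proves the lemma. □

The matching construction addresses each variable by $k-1$ digits, in the manner of the product encoding of cardinality constraints [4].

**Lemma 5.2.** *For all sufficiently large $n$, there is an MU formula on $n$ variables, with every clause of length $k$, that has at least $\binom Nk$ clauses, where $N=n-O(n^{1/(k-1)})$.*

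*Proof.* Let $Q=\lceil n^{1/(k-1)}\rceil$. Label $N\le n$ main variables $x_c$ by distinct words $c\in\{1,\dots,Q\}^{k-1}$. Introduce auxiliary variables $y_{i,s,d}$ and $e_{i,i',s}$. Here $i,i'\in\{1,\dots,k\}$ with $i<i'$, while $1\le s\le k-1$ and $1\le d\le Q$. Take the following clauses, for all values of the indices:

1. $\bigvee_{c\in J}\bar x_c$, for each set $J$ of $k$ labels;
2. $\bigvee_d y_{i,s,d}$;
3. $\bar y_{i,1,c_1}\vee\dots\vee\bar y_{i,k-1,c_{k-1}}\vee x_c$, for each word $c$, with $x_c$ omitted if $c$ is not a label;
4. $\bigvee_s e_{i,i',s}$ and $\bar e_{i,i',s}\vee\bar y_{i,s,d}\vee\bar y_{i',s,d}$.

Given a satisfying assignment, the clauses of type 2 let us choose a true $y_{i,s,d}$ for each $i$ and $s$. This defines $k$ words. They are distinct by type 4, and they label true variables by type 3. This contradicts type 1, so the formula is unsatisfiable.

On the other hand, every clause of type 1 has a witness. Make exactly its $k$ main variables true, and let the $y$ variables spell their labels. Make $e_{i,i',s}$ true exactly when the $i$th and $i'$th labels differ in digit $s$.

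Split the clauses of type 2 into clauses of length 3 in the usual way, using $O(Q)$ new variables. Then take $k$ further variables, and replace each clause of length $s<k$ by its $2^{k-s}$ extensions on $k-s$ of them. Both operations preserve unsatisfiability, and the clauses of type 1 still have witnesses. Every MUS therefore contains all $\binom Nk$ clauses of type 1. The number of auxiliary variables is $O(Q)$ and does not depend on $N$, so we can take $N=n-O(Q)$. □

**Theorem 5.1.** *Fix $k\ge3$ and let $n\to\infty$. The largest number of clauses in an MU $k$-CNF formula on $n$ variables is*

$$\binom nk-\Theta\big(n^{k-1+1/(k-1)}\big).$$

*The smallest SLS value of an unsatisfiable $k$-CNF formula on $n$ variables is*

$$4^k\binom nk^{-1}\Big(1+\Theta\big(n^{-(k-2)/(k-1)}\big)\Big).$$

*Both statements also hold if every clause is required to have length exactly $k$.*

*Proof.* Let $F$ be an MU $k$-CNF formula, and let $F'$ consist of its clauses of length $k$. Then $F'$ is irredundant, with the same witnesses. We bound $D(F')$ from below.

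For each $C_i\in F'$, fix $v\in I_i$, and let $S$ be $C_i$ with the literal on $v$ removed. By Lemma 5.1, there are $\Omega(n^{1/(k-1)})$ variables $u\notin I_i$ for which neither $S\vee x_u$ nor $S\vee\bar x_u$ belongs to $F$. For each such $u$, put $U=I_i+u$ and $y=(a_i\triangle\{u\})|_U$. Then $y$ falsifies $C_i$ and is not exact, while $y|_{U-v}$ falsifies no clause of $F'$. Hence $(U,y,v)$ is a defect of $F'$, of mass

$$\frac1{(k+1)\binom n{k+1}2^{k+1}}=\frac1{(n-k)\binom nk2^{k+1}}.$$

A defect arises from at most $k$ pairs $(i,u)$, because the choice of $u\in U-v$ determines $C_i$. Therefore (5) gives

$$\frac{|F'|}{\binom nk}\Big(\lambda_k+\Omega\big(n^{-(k-2)/(k-1)}\big)\Big)\le1.$$

Since $1-\lambda_k$ is exponentially small, $|F'|\le\binom nk-\Omega(n^{k-1+1/(k-1)})$. There are only $O(n^{k-1})$ possible shorter clauses, so the same estimate holds for $|F|$ and for $4^k\Phi_{1/4}(F)$.

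Lemma 5.2 supplies matching lower bounds for both quantities, using clauses of length exactly $k$. The statement about SLS values now follows from Lemma 2.1. □

**Example 5.1.** The largest MU 3-CNF formula on $n$ variables has $\binom n3-\Theta(n^{5/2})$ clauses. The smallest SLS value of an unsatisfiable 3-CNF formula is $384\,n^{-3}\big(1+\Theta(n^{-1/2})\big)$.

## 6 Conclusion and Future Research

For all sufficiently large $n$, we have determined the exact gap that the SLS test leaves between satisfiable and unsatisfiable formulas on $n$ variables, together with all the formulas that attain it. For $k$-CNF formulas with fixed $k\ge3$, we have found the leading term of the gap and the order of the next term. Both results rest on the defect term in (5).

Several questions remain open. We have not estimated $n_0$, and we do not know whether threshold formulas minimize the SLS value for every $n$. The condition $\theta\le1/2$ covers all the norms with $p>1$, but one may ask whether Theorem 4.1 holds for every fixed $\theta<1$. It would also be interesting to find the constant in the second term of Theorem 5.1, if it exists, and to describe the extremal formulas when $k$ grows with $n$.
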